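# Crossing numbers and lower tails of convolutions of gamma random variables with small shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two non-negative weighted sums of i.i.d. gamma random variables of shape $\alpha<1$, where one weight vector majorizes the other. We prove that the number of crossings of their distribution functions is bounded by a constant depending only on $\alpha$. This bound is not effective. We construct examples with at least $2\lceil1/\alpha\rceil-1$ crossings. We also give a threshold below which the distribution function is Schur convex on the vectors majorized by a given one. When $1/\alpha$ is an integer and the dimension is unrestricted, the threshold is exact for every weight vector.

**Keywords:** majorization; Schur convexity; gamma convolutions; Gaussian quadratic forms; unique crossing conjecture.

**MSC 2020:** Primary 60E15; secondary 60E07

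## 1 Introduction and Main Results

Weighted sums of independent gamma random variables describe Gaussian quadratic forms, limiting test statistics and randomized trace estimators. A basic question is how their distribution changes when the weights become less equal.

Let $X_1,X_2,\dots$ be i.i.d. gamma variables with shape $\alpha$ and rate $\beta$, and put
$$P(\lambda;\alpha,\beta,x)=\Pr\Big(\sum_{i=1}^n\lambda_iX_i<x\Big).$$
Weight vectors are non-negative, non-zero, sorted decreasingly, and padded with zeros when necessary. We write $\mu\prec\lambda$ if the partial sums $d_j=\sum_{i\le j}(\lambda_i-\mu_i)$ are non-negative and $d_n=0$. For such a pair let $s=\sum_i\lambda_i$ and
$$D(x)=P(\lambda;\alpha,\beta,x)-P(\mu;\alpha,\beta,x).$$

Bock et al. [1] proved that $D(x)\ge0$ for $\beta x<(n\alpha+1)\lambda_n$. Roosta-Khorasani and Székely [6] gave conditions that do not involve the dimension: $D(x)\le0$ for $\beta x>(\alpha+\frac12)s$, and $D(x)\ge0$ for $\beta x<(\alpha-1)s$. For $\alpha\le1$ and $n\ge3$ they did not improve the lower-tail bound of [1], and they suggested that a general result might be impossible.

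They also recalled the conjecture of Diaconis and Perlman [2] that $D$ changes sign only once. Yu [9] has since proved this for $\alpha\ge1$, and has found examples with at least three sign changes for each $\alpha<1$.

We study how much control independent of the dimension survives when $\alpha<1$. Let $N(\alpha)$ be the supremum of the number of sign changes of $D$, over all $n$ and all $\mu\prec\lambda$ in $\mathbb R^n$.

**Theorem 1.** *Let $0<\alpha<1$.*

*(a) $N(\alpha)<\infty$.*

*(b) Let $k\ge1$ be an integer with $k\alpha<1$, and let $\varepsilon>0$. There are strictly positive vectors $\mu\prec\lambda$ in $\mathbb R^{k+2}$ for which $D$ has at least $2k+1$ sign changes, $2k$ of them in $(0,\varepsilon s/\beta)$. In particular,*
$$N(\alpha)\ge2\lceil1/\alpha\rceil-1.$$

Thus no threshold proportional to $s$ is possible, and many crossings can occur below any such threshold. A threshold does exist once the largest weights are discarded. Put $K=\lfloor1/\alpha\rfloor$ and
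$$\tau(\lambda)=\alpha\sum_{i>K}\lambda_i-(1-K\alpha)\lambda_{K+1},$$
$$\tau_n(\lambda)=\max_{c\ge0}\Big\{\alpha\sum_{i=1}^n\min(\lambda_i,c)+\min(\lambda_{n-1},c)+\min(\lambda_n,c)-c\Big\}.$$
The choice $c=\lambda_{K+1}$ shows that $\tau_n\ge\tau$.

**Theorem 2.** *Let $\alpha>0$.*

*(a) If $\mu\prec\lambda$ in $\mathbb R^n$ and $\mu\ne\lambda$, then $D(x)>0$ for $0<\beta x<\tau_n(\lambda)$.*

*(b) Fix $\lambda$, and consider the statement*
$$P(\mu;\alpha,\beta,x)\le P(\nu;\alpha,\beta,x)\quad\text{for all }\mu\prec\nu\prec\lambda\text{ of any finite length}.\tag{1}$$
*It holds for $\beta x\le\tau(\lambda)$. If $1/\alpha$ is an integer or $\alpha\ge1$, it fails for every larger $x$. For the remaining $\alpha$, it fails whenever $\beta x>\alpha\sum_{i>K}\lambda_i$.*

Section 2 gives examples. Section 3 compares the results with earlier work and treats $n=\infty$. The proofs are in the Appendix.

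## 2 Examples

### 2.1 Gaussian Quadratic Forms

The case $\alpha=\beta=\frac12$ is that of $\sum\lambda_iZ_i^2$ with independent standard normal $Z_i$. Here (1) holds if and only if
$$x\le\lambda_3+\lambda_4+\cdots.$$
For $\lambda=(0.4,0.3,0.2,0.1,0)$ this is $x\le0.3$, while the lower-tail ranges of [1] and [6] are empty.

By Theorem 1(a), the distribution functions of two non-negative Gaussian quadratic forms with majorized spectra cross at most an absolute constant number of times, in any dimension.

### 2.2 Matrix Trace Estimation

The Gaussian trace estimator of a positive semi-definite matrix $A$ with $m$ samples corresponds to $\alpha=\beta=m/2$. In [6], lower deviations of relative size $\varepsilon$ are compared across majorized spectra when $m>2/\varepsilon$. For $m\ge2$, Theorem 2(b) shows that this comparison holds among all spectra majorized by that of $A$, in all dimensions, exactly when $m\ge2\|A\|/(\varepsilon\operatorname{tr}A)$.

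## 3 Discussions and Further Extensions

Our results relate to earlier ones as follows.

- Yu's counterexample [9] uses weights on two widely separated scales. Theorem 1(b) builds on that idea, and gives more than three crossings for every $\alpha<\frac12$. We know of no earlier bound for $\alpha<1$ that covers all majorized pairs and is independent of $n$.
- Taking $c=\lambda_n$ in $\tau_n$ recovers the lower-tail range of [1]. Taking $c=\lambda_1$ gives $\alpha s-\lambda_1+\lambda_{n-1}+\lambda_n$, which covers both lower-tail ranges of [6, Theorem 1].
- The reduction of Schur convexity to the location of a mode is taken from [6, 7]. Lemma 4(ii), with $c$ the largest weight, gives the lower half of Hallman's Conjecture 1 in [3]. Smaller values of $c$ are what make it effective for $\alpha<1$.
- Weak majorization does not suffice in Theorem 2, since $2\mu$ weakly majorizes $\mu$ and has a strictly smaller distribution function. The same example shows that the lower-tail parts of [6, Corollaries 2 and 3] cannot hold as stated.

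Our bounds do not depend on $n$, so they pass to infinite sums.

**Corollary 3.** *Let $0<\alpha<1$, and let $\mu\prec\lambda$ be non-negative decreasing sequences with the same finite positive sum. Then $D$ has at most $N(\alpha)$ sign changes, and $D(x)\ge0$ for $\beta x\le\tau(\lambda)$.*

The proof of Theorem 1(a) uses compactness and gives no explicit constant. We leave open whether $N(\alpha)=2\lceil1/\alpha\rceil-1$. For $\alpha\ge1$ this formula is Yu's theorem.

## A Proofs

By scaling, take $\beta=1$. Let $F_\lambda$, $f_\lambda$ and $L_\lambda(z)=\prod(1+\lambda_iz)^{-\alpha}$ be the distribution function, density and Laplace transform of $Y_\lambda=\sum\lambda_iX_i$. We write $\xi_a$ for a $Gamma(a,1)$ variable and $\psi,\psi'$ for standard exponentials. Distinct summands are independent.

A *gamma sum* is a finite sum $W=\sum t_i\xi_{a_i}$ with weights $t_i>0$. Its *total shape* is $\sum a_i$. We use four standard facts.

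**(F1)** If the total shape is at most $m$, then $W\overset d=M\xi_m$. Here $M$ is independent of $\xi_m$ and is a Dirichlet average of the weights, and also of $0$ if the total shape is less than $m$. Hence $f_W$ is positive and analytic on $(0,\infty)$. For weights at most $t$ and bounded total shape, each derivative of $f_W$ is uniformly $O(e^{-x/(2t)})$ away from the origin. This justifies our differentiations under integral signs.

**(F2)** The density $f_W$ is unimodal [7, 8]. The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [5].

**(F3)** For $0<p\le t$, comparison of Laplace transforms gives
$$f_{W+t\psi}=f_W-tf'_{W+t\psi},\qquad xf_W(x)=\sum a_it_if_{W+t_i\psi}(x),\tag{2}$$
$$f_{W+t\psi}=\tfrac ptf_{W+p\psi}+\big(1-\tfrac pt\big)f_{W+p\psi+t\psi'}=f_{W+p\psi}-(t-p)f'_{W+p\psi+t\psi'}.\tag{3}$$

**(F4)** A sequence of variables $\sum\nu_iX_i-x$ with bounded means and variances has a subsequence converging in law to a variable
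$$V=\text{constant}+\sum\nu_i^*(X_i-\alpha)+\text{normal},$$
where $\nu_i^*=\lim\nu_i$ and the normal term may vanish. The logarithms of the Laplace transforms are locally bounded on $\Omega=\mathbb C\setminus(-\infty,0]$, so they converge locally uniformly there. The variable $V$ is constant if $\sum\nu_i^2\to0$. Otherwise its law is continuous and its support is unbounded above.

**Lemma 4.** *Let $W$ be a gamma sum.*

*(i) For $t>0$, the function $f'_{W+t\psi}$ has exactly one zero in $(0,\infty)$, where it passes from positive to negative.*

*(ii) For $c\ge0$, we have $f_W'(x)>0$ whenever $0<x<\sum a_i\min(t_i,c)-c$.*

**Proof.** (i) By (2), $(e^{x/t}f'_{W+t\psi})'=e^{x/t}f'_W/t$. So $e^{x/t}f'_{W+t\psi}$ increases strictly up to the mode of $W$ and decreases strictly afterwards. Since $f_{W+t\psi}$ is positive and vanishes at $0$ and $\infty$, the claim follows.

(ii) The range is empty unless the total shape exceeds $1$. Splitting one summand if necessary, write $W=A+B$, where $A$ has total shape $1$ and carries the largest weights. Then $\sum a_i\min(t_i,c)-c\le EB$. By (F1), $A\overset d=M\psi$. It therefore suffices to show that the mode $x_0$ of $B+t\psi$ is at least $EB$ whenever $t$ is at least every weight of $B$.

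Let $p\le t$. If $f'_{B+p\psi}(x_0)>0$, then $f_{B+p\psi}$ increases on $(0,x_0]$, and so does $f_{B+p\psi+t\psi'}$. Then (3) gives $f'_{B+t\psi}(x_0)>0$, which is false. Thus $f'_{B+p\psi}(x_0)\le0$, which by (2) means $f_{B+p\psi}(x_0)\ge f_B(x_0)$. The second identity in (2) now gives $x_0f_B(x_0)\ge EB\cdot f_B(x_0)$. ∎

For a function $\phi$, write $\phi^{[i]}=(-1)^i\phi^{(i)}$. Also put $f_B^{[-1]}(x)=\Pr(B>x)$.

**Lemma 5.** *For each $j\ge1$ there is a constant $C_j$ with the following property. If a gamma sum $B$ has weights at most $\sigma$ and variance at most $3\sigma^2$, then*
$$0\le f_B^{[i-1]}(x)\le4\sigma f_B^{[i]}(x)\qquad(0\le i\le j,\ x>EB+C_j\sigma).$$

**Proof.** First let $\Pi$ be a sum of $l\ge j+2$ exponentials, with density $f$ and standard deviation $w$. We use the classical bell shape of such densities [4]. For $i\le l-1$, the exponential polynomial $f^{(i)}$ has at most $l-1$ real zeros counted with multiplicity, and $l-1-i$ of them are at the origin. By Rolle's theorem it has exactly $i$ positive zeros, and the zeros of consecutive derivatives interlace.

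Suppose that $f^{[0]},\dots,f^{[i]}\ge0$ from $E\Pi+c_iw$ onwards, for all such $\Pi$. By (F2) this holds for $i=1$ with $c_1=\sqrt3$. The density proportional to $e^{x/(2w)}f(x)$ is of the same kind, with mean at most $E\Pi+w$ and standard deviation at most $2w$. Applying the hypothesis to it and using Leibniz's rule gives
$$0<f^{[r-1]}\le2wf^{[r]}\quad(1\le r\le i)\quad\text{on }[x_0,\infty),\qquad x_0=E\Pi+(2c_i+1)w.\tag{4}$$
Since $f^{[i-1]}(x_0)=\int_{x_0}^\infty f^{[i]}$, the function $f^{[i]}$ cannot be non-decreasing on $[x_0,x_0+3w]$. By interlacing, $f^{[i+1]}\ge0$ beyond $x_0+3w$. So we may take $c_{i+1}=2c_i+4$.

This proves (4) for $i=j$, and integration gives the case $r=0$. The non-strict inequalities survive weak limits, so they hold for any number of exponentials.

Now sort the weights of $B$ decreasingly and cut $B$ into blocks of total shape $1$, the last possibly smaller. By (F1), $B$ is a mixture of sums $\Pi=\sum M_r\psi_r$. Here $M_1\le\sigma$, and $M_{r+1}$ is at most the smallest weight in block $r$. Given the $M_r$, we thus have $E\Pi\le EB+\sigma$ and $w^2\le\operatorname{Var}B+\sigma^2\le4\sigma^2$. Averaging (4) proves the lemma. ∎

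### A.1 Proof of Theorem 2

(a) Put $\nu=\theta\lambda+(1-\theta)\mu$. Differentiating $\log L_\nu$ and summing by parts gives
$$D(x)=\alpha\int_0^1\sum_{j<n}d_j(\nu_j-\nu_{j+1})\,f'_{Y_\nu+\nu_j\psi+\nu_{j+1}\psi'}(x)\,d\theta.\tag{5}$$
The coefficients are non-negative, with total mass $\frac\alpha2(\|\lambda\|_2^2-\|\mu\|_2^2)>0$.

Since $\nu\prec\lambda$, we have $\sum\min(\nu_i,c)\ge\sum\min(\lambda_i,c)$. We also have
$$\min(\nu_j,c)+\min(\nu_{j+1},c)\ge\min(\nu_{n-1}+\nu_n,\ \nu_n+c,\ 2c)\ge\min(\lambda_{n-1},c)+\min(\lambda_n,c).$$
By Lemma 4(ii), every derivative in (5) is positive for $0<x<\tau_n(\lambda)$.

(b) If $\nu\prec\lambda$, the choice $c=\lambda_{K+1}$ gives $\tau_n(\nu)\ge\tau(\lambda)$. So (a) and continuity give (1) for $x\le\tau(\lambda)$.

For the converse, put $k=\max(K,1)$ and $r=\sum_{i>k}\lambda_i$. For large $m$, define in $\mathbb R^{k+m}$
$$\nu=\big(1-\tfrac1m\big)\big(\lambda_1,\dots,\lambda_k,\tfrac rm,\dots,\tfrac rm\big)+\tfrac{s}{m(k+m)}(1,\dots,1).$$
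Then $\nu\prec\lambda$. Let $w>0$ be its last entry. As $m\to\infty$, $Y_\nu+w\psi$ converges in law to $\sum_{i\le k}\lambda_iX_i+\alpha r$.

The limit has a strictly decreasing density beyond a point $x_*$. For $\alpha\le1$ we can take $x_*=\alpha r$, because $\sum_{i\le K}\lambda_iX_i$ is a mixture of exponentials by (F1). For $\alpha>1$ we can take $x_*=(\alpha-1)\lambda_1+\alpha r$. These are the thresholds in the statement.

Let $x>x_*$. The limiting distribution function is not convex on $(-\infty,x]$, so neither is that of $Y_\nu+w\psi$ for large $m$. By Lemma 4(i), $f'_{Y_\nu+w\psi}(x)<0$. Obtain $\mu$ from $(\nu,0)$ by replacing $(w,0)$ with $(w-\delta,\delta)$. For small $\delta$, formula (5) gives $F_\nu(x)<F_\mu(x)$. ∎

### A.2 Proof of Theorem 1(a)

We identify $2K+1$ relevant scales, and bound the number of zeros of $D$ near each of them by compactness. Between these scales every zero is an upward crossing, except in one range that exists only when $K\alpha=1$. That range is treated in Lemma 8.

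Let $\mu\ne\lambda$. Appending the same small weights to both vectors preserves any finite set of sign changes, so we may assume $\lambda_{K+1}>0$. Put
$$b=\alpha\sum_{i>K}\lambda_i,\quad v=\Big(\sum_{i>K}\lambda_i^2\Big)^{1/2},\quad\Delta=d_K,\quad\sigma=v+\Delta,\quad q=\min(\lambda_K,\mu_K).$$
Since $(\mu_i)_{i>K}\prec(\lambda_{K+1}+\Delta,\lambda_{K+2},\dots)$, we have $\sum_{i>K}\mu_i^2\le\sigma^2$.

By majorization, the function
$$h(t)=\alpha\sum_i\big[(\lambda_i-t)_+-(\mu_i-t)_+\big]$$
is non-negative. It vanishes for $t\ge\lambda_1$. Put $I=\int_0^\sigma h$. Taylor's formula gives
$$\Phi(z):=\log\frac{L_\lambda(z)}{L_\mu(z)}=z^2\int_0^\infty\frac{h(t)\,dt}{(1+tz)^2},$$
so $\Phi$ is positive and increasing on $(0,\infty)$.

Let $W_\theta$ be the gamma sum with transform $L_\lambda^\theta L_\mu^{1-\theta}$. From $L_\lambda-L_\mu=\Phi\int_0^1L_\lambda^\theta L_\mu^{1-\theta}d\theta$ we obtain
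$$G(x):=\int_0^xD=\int_0^1\!\!\int_0^{\lambda_1}h(t)f_{W_\theta+t\xi_2}(x)\,dt\,d\theta.\tag{6}$$
Each variable in (6) has mean at most $b+3\lambda_1$ and variance at most $3\lambda_1^2+v^2$. By (F2) and Lemma 4(i), $D<0$ beyond $b+6\lambda_1+2v$. Together with Theorem 2, this shows that every positive zero $x$ of $D$ satisfies
$$b-v\le\tau(\lambda)\le x\le b+6\lambda_1+2v.\tag{7}$$
As $D$ is analytic and $\tau(\lambda)>0$, each pair has finitely many such zeros. We call $y(x)=\max(x-b,v)$ the *scale* of the zero $x$.

We now consider sequences of pairs of arbitrary lengths, with $\alpha$ fixed. We omit the sequence index and pass to subsequences freely. Constants may depend on the sequence. A sequence is called *separated* if $\sigma\to0$ and each of $\lambda_i,\mu_i$ with $i\le K$ tends to $0$ or $\infty$.

Given a point $x$ for each pair, put
$$Z=e^xL_\lambda(1)\Phi(1),\qquad g(u)=G(x+u)/Z,\qquad\Lambda_\nu(z)=e^{(z-1)x}L_\nu(z)/L_\nu(1),$$
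with $G=0$ on the negative axis. The two-sided Laplace transform of $g$ is
$$\hat g(z)=H(z)\int_0^1e^{-(1-\theta)\Phi(1)}\Lambda_\lambda(z)^\theta\Lambda_\mu(z)^{1-\theta}d\theta,\qquad H(z)=\int\Big(\frac{1+t}{1+tz}\Big)^2\eta(dt),\tag{8}$$
where $\eta(dt)=h(t)(1+t)^{-2}dt/\Phi(1)$ is a probability measure.

**Lemma 6.** *Suppose that $v\le1$, $|x-b|\le1$ and $\Phi(1)=O(1)$. Along a subsequence, $\sigma=O(1)$ and $g(u)\,du$ converges vaguely to a measure $\gamma$. If $\gamma=c\,du$ on $(0,\infty)$ for some $c\ge0$, then the subsequence is separated.*

**Proof.** The integral for $\Phi$ gives $|\Phi''(1)|\le2\Phi(1)$. Also
$$\Phi''(1)=\alpha\sum_i\Big[\frac{\lambda_i^2}{(1+\lambda_i)^2}-\frac{\mu_i^2}{(1+\mu_i)^2}\Big].$$
Hence $\sum\mu_i^2/(1+\mu_i)^2=O(1)$. We may assume that every coordinate converges in $[0,\infty]$. Then $k\le K$ coordinates of $\lambda$ and $k'<\infty$ coordinates of $\mu$ diverge.

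Fix $t_0$ above all the finite limits. The function $h$ is non-negative and affine, with slope $\alpha(k'-k)$, on intervals $[t_0,t_1]$ with $t_1\to\infty$. A non-zero slope would make $\Phi(1)$ diverge. So $k'=k$, and on these intervals $h$ equals
$$h_0=\alpha\sum_{i\le k}(\lambda_i-\mu_i)=O(\Phi(1)).$$
It follows that $\Delta$ and $\sigma$ are bounded.

Put $a=k\alpha\le1$. By (F4), $\sum_{i>k}\nu_iX_i-x$ converges in law to some $V_\nu$, for $\nu=\lambda,\mu$. We may also assume that $\Phi(1)$ converges, that $h_0/\Phi(1)\to c_1$, and that $\eta\to\eta_*$ weakly on $[0,\infty]$. Put $c_2=\eta_*\{\infty\}$. Then, locally uniformly on $\Omega$,
$$\hat g(z)\to z^{-a}H_*(z)\Psi(z),\qquad H_*(z)=\int_{[0,t_0]}\Big(\frac{1+t}{1+tz}\Big)^2\eta_*(dt)+\frac{c_1}{z(1+t_0z)}+\frac{c_2}{z^2}.\tag{9}$$
Here $\Psi$ is a positive mixture, over $0<\theta<1$, of the Laplace transforms $(Ee^{-zV_\lambda})^\theta(Ee^{-zV_\mu})^{1-\theta}$, and $0<\Psi(0)<\infty$. The continuity theorem, applied to $e^{-u}g(u)\,du$, gives vague convergence to a measure $\gamma$ whose transform is the limit in (9).

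As $z\downarrow0$, $H_*(z)$ has exact order $z^{-r}$ for some $r\in\{0,1,2\}$. If $a=0$, then $h$ vanishes beyond $t_0$, so $r=0$.

Suppose that $\gamma=c\,du$ on $(0,\infty)$. Its transform is then $c/z+O(1)$ as $z\downarrow0$, so $a+r\in\{0,1\}$. This forces $r=0$ and $a\in\{0,1\}$. Consequently $h_0\to0$, and $H_*\Psi$ is the transform of a finite measure $\chi$.

If $a=0$, then $\gamma=\chi$. If $a=1$, then $\gamma$ has density $\chi((-\infty,u])$. In both cases $\chi((0,\infty))=0$. But by the form of the limits in (F4), the support of $\chi$ is unbounded above unless $V_\lambda$ and $V_\mu$ are both constant. Therefore $\sum_{i>k}(\lambda_i^2+\mu_i^2)\to0$. Together with $h_0\to0$, this gives $v\to0$ and $\Delta\to0$, so the sequence is separated. ∎

**Lemma 7.** *Suppose that $D(x)=0$ and $y(x)=1$. Along a subsequence, the following hold.*

*(i) $\Phi(1)=O(1)$, so Lemma 6 applies.*

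*(ii) Either $\|\mu\|_2\to0$ and $D'(x)<0$, or $g'$ extends analytically to a fixed open sector containing $[0,\infty)$ and converges locally uniformly there.*

*(iii) Suppose the sequence is separated. If $K\alpha=1$ and $q\to\infty$, then $\Delta=o(I)$. Otherwise $D'(x)>0$.*

**Proof.** (i) Put $\tilde Y_\nu=\sum\frac{\nu_i}{1+\nu_i}X_i$. Exponential tilting gives
$$F_\nu(w)=L_\nu(1)\,E\big[e^{\tilde Y_\nu};\ \tilde Y_\nu\le w\big].\tag{10}$$
We claim that $\Pr(\tilde Y_\lambda\le x-\delta)$ is bounded away from $0$ for some $\delta>0$. We have $\tilde Y_\lambda\le\sum_{i\le K+1}X_i+B$ with $B=\sum_{i>K+1}\lambda_iX_i$. So it suffices to bound $\Pr(B\le x-2\delta)$ from below. By (7),
$$x-EB=x-b+\alpha\lambda_{K+1}\ge((K+1)\alpha-1)\lambda_{K+1}.$$
If $x-b=1$, or if $\lambda_{K+1}$ stays away from $0$, then $x-EB\ge3\delta$ for some $\delta>0$, and Cantelli's inequality applies. Otherwise we may assume $v=1$ and $\lambda_{K+1}\to0$. Then $B-x$ has a non-degenerate normal limit. This proves the claim.

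The variable $\tilde Y_\lambda-x$ has bounded mean and variance. So (10) and Chebyshev's inequality give $c>0$ such that
$$F_\nu(x-\delta)\ge c\,e^xL_\nu(1)\tag{11}$$
for $\nu=\lambda$. Since $F_\lambda(x)=F_\mu(x)\le e^xL_\mu(1)$, we get $e^{-\Phi(1)}\ge c$.

(ii) Let $\omega=e^{2\pi i/3}$. Let $\mathcal C$ consist of the rays $r\bar\omega$ and $r\omega$, $r\ge1$, joined by the unit arc through $1$ and oriented upwards. The quantity
$$|\Lambda_\nu(r\omega)|^2\Lambda_\nu(r)=e^{-3x}L_\nu(1)^{-3}\prod_i(1+\nu_i^3r^3)^{-\alpha}$$
decreases in $r$. It is bounded at $r=1$, because $\Lambda_\nu$ converges on $\Omega$. Moreover, (11) implies $\Lambda_\nu(r)\ge ce^{\delta r}$. Thus, whenever (11) holds,
$$|\Lambda_\nu(z)|\le Ce^{-\delta|z|/2}\qquad(z\in\mathcal C).\tag{12}$$

Suppose first that $\|\mu\|_2$ stays away from $0$. By (F4), $\tilde Y_\mu-x$ has a continuous limit law. So for small $\delta$, (10) gives $F_\mu(x)-F_\mu(x-\delta)\le\frac c2e^xL_\mu(1)$. Since $F_\mu(x)=F_\lambda(x)\ge ce^xL_\mu(1)$, inequality (11) also holds for $\mu$, with smaller constants.

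We have $|H|\le4$ on the rays. Laplace inversion gives
$$g'(u)=\frac1{2\pi i}\int_{\mathcal C}ze^{zu}\hat g(z)\,dz.\tag{13}$$
By (8), (12) and dominated convergence, these integrals are analytic and converge locally uniformly in the sector $\sqrt3\,|\operatorname{Im}u|<\operatorname{Re}u+\delta$.

Suppose next that $\|\mu\|_2\to0$. Then $k=0$. By (7), $1\le6\lambda_1+2v$, so $V_\lambda$ is not constant. Hence $F_\lambda(x)$ stays away from $1$. It stays away from $0$ by (11), since $e^xL_\lambda(1)\ge e^{x-\alpha s}$ and $x-\alpha s$ is bounded.

As $F_\mu(x)=F_\lambda(x)$, Chebyshev's inequality shows that $Y_\mu$ has mass bounded below on each side of $x$, within distance $O(\|\mu\|_2)$. By unimodality, $f_\mu(x)\to\infty$. On the other hand,
$$f_\lambda(x)=\frac{e^xL_\lambda(1)}{2\pi i}\int_{\mathcal C}\Lambda_\lambda(z)\,dz$$
is bounded, by (11) and (12). So $D'(x)<0$ eventually.

(iii) Now $x-b=1$. By (7) we have $k\ge1$, so the second alternative of (ii) holds. Also $V_\lambda=V_\mu=-1$, and $t_0$ can be taken arbitrarily small. Thus the limit in (9) is
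$$Ce^zz^{-a}(c_0+c_1/z+c_2/z^2),\qquad C>0,\quad c_r\ge0,\quad c_0+c_1+c_2=1,$$
where $c_0=\eta_*\{0\}$. By (13) and Hankel's formula,
$$g'(u)\to C\sum_{r=0}^2e_r(1+u)^{a+r-2},\qquad e_r=\frac{c_r}{\Gamma(a+r-1)}.$$
Since $g'(0)=0$, we have $e_0+e_1+e_2=0$.

If $a<1$, then $e_0\le0\le e_1,e_2$, and they are not all zero. So $g''(0)\to C(e_1+2e_2)>0$, and $D'(x)>0$ eventually.

The case $a=1$ is exactly the case $K\alpha=1$, $q\to\infty$. Here $e_0=0$, so $c_1=c_2=0$ and $c_0=1$. Thus $\alpha\Delta=h_0=o(\Phi(1))$, while $(I+h_0)/\Phi(1)\ge\eta([0,1])\to1$. Hence $\Delta=o(I)$. ∎

When $a=1$, the limit of $g'$ in (iii) vanishes identically and gives no information about the zeros. The next lemma handles this case by passing to a higher derivative.

**Lemma 8.** *Let $K\alpha=1$. There are $R$ and $C$, depending only on $\alpha$, such that $D$ has at most $C$ zeros with $R\sigma<x-b<q/R$.*

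**Proof.** Suppose not, and scale so that $q=1$. We obtain a sequence with zeros $x'<x''$ such that
$$(x'-b)/\sigma\to\infty,\qquad x''-b\to0,$$
and the number of zeros in $[x',x'']$ tends to infinity. Apply Lemma 7 at $x''$, after rescaling by $x''-b$. In the present units, and because $\Phi$ is increasing, it gives
$$\Phi(1)=O(1),\qquad\Delta\cdot(x''-b)=o(I).\tag{14}$$

*Step 1: another interpolation.* Let $J=\{i>K:\mu_i>\lambda_{K+1}\}=\{K+1,\dots,l\}$, with $l=K$ if $J$ is empty. Fix $0<\theta<1$. For $i\in J$, take the summand $\nu_iX_i$ with $\nu_i=\theta\lambda_i+(1-\theta)\mu_i$. For $i\notin J$, take $\lambda_i\xi_{\theta\alpha}+\mu_i\xi_{(1-\theta)\alpha}$.

Let $A_\theta$ be the sum of these terms over $i\le K$, and $B_\theta$ their sum over $i>K$. The $\theta$-derivative of the logarithm of the transform of $A_\theta+B_\theta$ is $z^2\int_0^\infty h_\theta(t)(1+tz)^{-2}dt$, where
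$$h_\theta(t)=\alpha\sum_{i\notin J}\big[(\lambda_i-t)_+-(\mu_i-t)_+\big]-\alpha\sum_{i\in J}(\mu_i-\lambda_i)\mathbf 1_{t<\nu_i}.$$
For $t\ge\sigma$ we have $h_\theta=h$, and this equals $\alpha\Delta$ on $[\sigma,1]$. For $t\le1$ we have $h_\theta(t)\ge\alpha d_r\ge0$, with $r=\max(l,\#\{i:\mu_i>t\})$.

Put $p=\nu_{K+1}$ if $J\ne\emptyset$, and $p=\mu_{K+1}$ otherwise. The weights of $B_\theta$ that are at least $p$ carry total shape at least $\alpha$. For $t\ge p$, no negative term with $i>K$ remains in $h_\theta$. Hence
$$\tilde h_\theta=h_\theta-\alpha\Delta\mathbf 1_{[p,1]}\ge0.$$
Since $\sum_J(\mu_i-\lambda_i)\le\Delta$, we also have $\tilde h_\theta\ge h-2\alpha\Delta$. By (14), eventually $\int_0^\sigma\tilde h_\theta\ge I/2$.

Using $\int_p^1(1+tz)^{-2}dt=(1-p)/((1+pz)(1+z))$, we obtain
$$\begin{aligned}G=\int_0^1\Big\{&\int_0^\sigma\tilde h_\theta(t)f_{A_\theta+(B_\theta+t\xi_2)}\,dt+\alpha\Delta(1-p)f_{(A_\theta+\psi)+(B_\theta+p\psi')}\\&+\int_1^\infty h(t)f_{(A_\theta+t\xi_2)+B_\theta}\,dt\Big\}\,d\theta.\end{aligned}\tag{15}$$
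Each density here has the form $f_{A+B}$, grouped as shown. In the $m$-th term ($m=1,2,3$), $A$ has total shape $m$ and weights at least $1$. In every term, $B$ has weights at most $\sigma$, variance at most $3\sigma^2$, and mean in $[b,b+3\sigma]$.

*Step 2: an entire part.* By (F1),
$$f_A(w)=\frac{w^{m-1}}{(m-1)!}E\big[M^{-m}e^{-w/M}\big],\qquad M\ge1.$$
We use this formula to extend $f_A$ to an entire function. Let $\kappa_A=EM^{-m}=\prod t_i^{-a_i}$, the product being over the summands of $A$. Then $|f_A(w)|\le\kappa_Ae^{2|w|}$ on $\mathbb C$, and for $w>0$
$$\kappa_A\frac{w^{m-1}}{(m-1)!}\le(-1)^{m-1}f_A(-w)\le\kappa_Aw^{m-1}e^w.\tag{16}$$
Therefore
$$f_{A+B}(x)=Ef_A(x-B)+(-1)^m\int_0^\infty|f_A(-w)|f_B(x+w)\,dw.$$
Substituting in (15) gives
$$G=T-U_1+U_2-U_3.$$
Here $T$ collects the expectations, and $U_m\ge0$ collects the integrals from the $m$-th term.

Take $Z=e^bL_\lambda(1)\Phi(1)$. We have $\kappa_A\le8Ee^{-A}$ and $Ee^{-B}\ge e^{-b-1}$. So the integral of $\kappa_A$ against the mixing measure in (15) is at most
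$$8e^{b+1}\big(L_\lambda(1)-L_\mu(1)\big)\le8eZ.$$
Since $\sigma\to0$, we have $Ee^{4|B-b|}=O(1)$ and $B-b\to0$ in probability, uniformly over the mixture. Thus the entire functions $T(b+u)/Z$ are locally bounded, and $U_m(b+u)/Z\to0$ in $L^1_{\rm loc}(0,\infty)$.

Along a subsequence, $T(b+u)/Z$ converges locally uniformly to an entire function $T_*$. Apply Lemma 6 with $x=b$. The measure $\gamma$ has density $T_*$ on $(0,\infty)$, and the sequence is not separated because $q=1$. So $T_*$ is not constant. Fix $j\ge1$ with $T_*^{(j)}(0)\ne0$.

*Step 3: $U_2$ is negligible.* Since $(x'-b)/\sigma\to\infty$, Lemma 5 eventually applies on $[x',\infty)$, up to any fixed order, to $B_\theta$ with at most two added exponentials of weight at most $\sigma$.

Write $B=B_\theta$, with weights $t_r$ and shapes $a_r$. By (2), $(x-EB)f_B=\sum a_rt_r^2f^{[1]}_{B+t_r\psi}$. Differentiating $i\ge0$ times gives
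$$(x-EB)f_B^{[i]}=if_B^{[i-1]}+\sum_ra_rt_r^2f^{[i+1]}_{B+t_r\psi}\ \ge\ \alpha p^2f^{[i+1]}_{B+p\psi}.$$
The inequality holds because, by (3), $f^{[i+1]}_{B+t\psi}$ is non-decreasing in $t\le\sigma$ on this range. Applying the first identity in (2) twice, we get
$$f^{[i-1]}_{B+p\psi}=f_B^{[i-1]}+pf_B^{[i]}+p^2f^{[i+1]}_{B+p\psi}\le C(x-b)f_B^{[i]}.\tag{17}$$

Let $i\in\{j,j+1\}$, and put $\kappa_\theta=\kappa_{A_\theta}=\kappa_{A_\theta+\psi}$. By (2), adding $t\xi_2$ to $B_\theta$ can only increase $f^{[i-1]}$ on $[x',\infty)$. So (16) gives
$$U_1^{[i]}(x)\ge\frac I2\int_0^1\kappa_\theta f^{[i-1]}_{B_\theta}(x)\,d\theta.$$

For $f=f_{B_\theta+p\psi}$, Lemma 5 gives $f^{[i-2]}(x+w)\le e^{-w/(4\sigma)}f^{[i-2]}(x)$. Two integrations by parts then show that $\int_0^\infty we^wf^{[i]}(x+w)\,dw\le2f^{[i-2]}(x)$ for small $\sigma$. By (16) and (17),
$$0\le U_2^{[i]}(x)\le C\Delta(x-b)\int_0^1\kappa_\theta f^{[i-1]}_{B_\theta}(x)\,d\theta.$$
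By (14), $U_2^{[i]}=o(U_1^{[i]})$ uniformly on $[x',x'']$.

*Step 4: counting zeros.* Put $U=U_1+U_3$. Uniformly on $[x',x'']$,
$$G^{[i]}=T^{[i]}-(1+o(1))U^{[i]}\quad(i=j,j+1),\qquad U^{[j+1]}\ge\frac{U^{[j]}}{4\sigma}\ge0.$$
On this interval $T^{(j)}/Z\to T_*^{(j)}(0)\ne0$, and $T^{(j+1)}/Z$ is bounded.

At a zero of $G^{(j)}$ in $[x',x'']$, the ratio $U^{[j]}/Z$ is therefore bounded away from $0$. It follows that $U^{[j+1]}/Z\to\infty$ uniformly over such zeros, so eventually $G^{[j+1]}<0$ at all of them. Thus $G^{(j)}$ has at most one zero in $[x',x'']$. By Rolle's theorem, $D=G'$ has at most $j$ zeros there, a contradiction. ∎

**Completion of the proof.** For a zero $x$ of $D$, put
$$\rho(x)=\min_t\max\Big(\frac{y(x)}t,\frac t{y(x)}\Big),\qquad t\in\{\sigma,\lambda_1,\dots,\lambda_K,\mu_1,\dots,\mu_K\}.$$

We first show that, for each $R$, the number of zeros with $\rho\le R$ is bounded uniformly over all pairs. For one of the $2K+1$ values of $t$, such a zero satisfies $|x-b|\le Rt$ and $y(x)\ge t/R$. If their number were unbounded, the pigeonhole principle would give a sequence of zeros $x$ with $\rho(x)=O(1)$ and with unboundedly many zeros within distance $o(y(x))$.

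Two consecutive zeros cannot both have $D'<0$, so we may take $D'(x)\ge0$. Scale so that $y(x)=1$. By Lemma 7(ii) and Hurwitz's theorem, $g'\to0$ throughout the sector. Then $\gamma$ is a multiple of Lebesgue measure on $(0,\infty)$, and Lemma 6 shows that the sequence is separated. This contradicts $\rho(x)=O(1)$.

Next, consider any sequence of zeros with $y(x)=1$ and $\rho(x)\to\infty$. It has a separated subsequence, because Lemmas 6 and 7(i) give $\sigma=O(1)$. So Lemma 7(iii) implies the following for all large $R$: a zero with $\rho(x)>R$ has $D'(x)>0$, unless $K\alpha=1$ and $R\sigma<x-b<q/R$. By Lemma 8, these exceptions are bounded in number.

The number of zeros with $D'\le0$ is therefore bounded in terms of $\alpha$. Two consecutive zeros cannot both have $D'>0$, so the total number of zeros is bounded as well. ∎

### A.3 Proof of Theorem 1(b)

Let $\mathcal I^a\phi(x)=\Gamma(a)^{-1}\int_0^x(x-w)^{a-1}\phi(w)\,dw$, and let $\mathcal I^0$ be the identity. If $\phi$ is bounded and decays exponentially, and $0<a<1$, then as $x\to\infty$
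$$\mathcal I^a\phi(x)=\frac{x^{a-1}}{\Gamma(a)}\int_0^\infty\phi-\frac{x^{a-2}}{\Gamma(a-1)}\int_0^\infty w\phi(w)\,dw+O(x^{a-3}).\tag{18}$$
For distinct $\mu\prec\lambda$ we have $\int D=0$ and $\int wD(w)\,dw=-\frac\alpha2(\|\lambda\|_2^2-\|\mu\|_2^2)<0$. Since $\Gamma(a-1)<0$,
$$\mathcal I^aD(x)<0\quad\text{for all large }x\qquad(0\le a<1).\tag{19}$$
The case $a=0$ follows from (6).

Put $a_j=(k-j)\alpha$. For $j=0,\dots,k$ we construct strictly positive $\mu\prec\lambda$ in $\mathbb R^{j+2}$ and points $x_0<\dots<x_{2j+1}$ with
$$(-1)^i\,\mathcal I^{a_j}D(x_i)>0.$$
For $j=0$, take $\lambda=(3,1)$ and $\mu=(2,2)$, and use Theorem 2(a) and (19).

Given the pair at a stage $j<k$, put $\tilde\mu=(\mu_1+\delta,\mu_2,\dots)$ and $\tilde D=F_\lambda-F_{\tilde\mu}$. For small $\delta>0$, the function $\mathcal I^{a_j}\tilde D$ has the required signs at $x_0,\dots,x_{2j+1}$. Since $\int\tilde D=\alpha\delta>0$, (18) shows that it is positive at some $x_{2j+2}>x_{2j+1}$.

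For large $M$, set
$$\lambda'=(M+\delta,\lambda),\qquad\mu'=(M,\tilde\mu).$$
The partial sums of $\lambda'-\mu'$ are $\delta,d_1,d_2,\dots$, so $\mu'\prec\lambda'$. Since $M^\alpha f_{MX_1}(w)=w^{\alpha-1}e^{-w/M}/\Gamma(\alpha)$, dominated convergence gives
$$M^\alpha\,\mathcal I^{a_{j+1}}(F_{\lambda'}-F_{\mu'})\to\mathcal I^{a_j}\tilde D\quad\text{pointwise as }M\to\infty.$$
Fix $M$ so large that the signs at $x_0,\dots,x_{2j+2}$ are correct. Then (19) supplies $x_{2j+3}$.

At stage $k$ we have $a_k=0$, so $D$ has at least $2k+1$ sign changes. The point $x_{2k}$ is chosen before the last $M$, so we may require $x_{2k}<\varepsilon M<\varepsilon s$. ∎

### A.4 Proof of Corollary 3

Keep the first $n>K$ terms of each sequence, and divide its remaining mass into $m$ equal parts. Choose $m$ so large that both vectors are decreasing. Beyond index $n$, the partial sums of their difference pass linearly from $d_n\ge0$ to $0$. So majorization is preserved, and $\tau(\lambda)$ is unchanged.

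As $n\to\infty$, the finite sums converge in $L^1$ to the infinite ones, whose laws are continuous. The differences $D$ therefore converge pointwise. Any finite alternating pattern of strict signs in the limit appears for large $n$, so Theorem 1(a) gives the first assertion. Theorem 2 gives the second. ∎
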